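# A Short Proof of the Mean–Covariance–Support Bound for Deflected Linear Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deflected linear decision rules of Chen, Sim, Sun and Zhang owe their tractability to a second order cone bound on the expected negative part of an affine function. The bound applies to random vectors with zero mean, known covariance and support in a box. We show that, once rewritten for the absolute value, it is a triangle inequality. This gives a proof of their whole theorem in a few lines, including its two cases of equality, without duality or previously established moment bounds. The same rewriting shows that the bound is the exact worst case when the covariance matrix is prescribed only as an upper limit.

## 1 Introduction

Bounding an expected shortfall from a mean and a variance goes back to Scarf [9]. Such bounds become useful in stochastic programming when a linear decision rule (see Ben-Tal et al. [1]) may violate a sign constraint at a price. Chen, Sim, Sun and Zhang [4] built their deflected linear decision rules on this idea. Their main result, Theorem 3 of [4], is a second order cone bound that is never weaker than Scarf's and is exact when the rule keeps one sign on the box containing the uncertainties. Their Theorem 4, which says that deflection cannot increase the objective value of the approximate model, is a consequence.

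The proof in [4] adds nonnegative slack functions in two rounds, switching between negative and positive parts, and then invokes Scarf's bound. The two cases of equality are computed separately. The simplest other argument we know, and the closest to ours, is that of W. Chen and Sim [2]. They establish several bounds individually, among them two from the support and one from the covariance. They then split the affine function into pieces and combine the bounds by subadditivity. This technique also appears in Chen, Sim, Sun and Teo [3], Goh and Sim [6], and Natarajan, Sim and Uichanco [8].

In this note, we pass to the absolute value before making any estimate. The square root in the bound is then the $L^2$ norm of what remains of the affine function after the slack functions are removed. No individual bounds need to be established or combined, and the two cases of equality become one by symmetry. The ingredients have precedents. The slack functions and the choices of multipliers come from [4], and the idea of splitting the affine function comes from [2]. Gallego and Moon [5] used the absolute value and the Cauchy–Schwarz inequality to prove Scarf's bound. Our contribution is to read the bound as formula (3) below, and to derive everything from that formula.

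Section 2 contains the theorem and its complete proof. Section 3 deduces the comparison of decision rules. Section 4, which is not needed for either result, discusses tightness, and Section 5 concludes.

**Notations** Random quantities carry a tilde and vectors are in bold. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, componentwise for vectors. The Euclidean norm is $\|\cdot\|_2$, while $\|\tilde x\|_{L^2}=\sqrt{\mathrm E(\tilde x^2)}$. Theorem and model numbers of [4] refer to the February 2006 version.

## 2 Bound on the Expected Negative Part

Let $\tilde{\boldsymbol z}\in\Re^N$ have zero mean, covariance matrix $\Sigma$ and support in $\mathcal W=[-\underline{\boldsymbol z},\bar{\boldsymbol z}]$, where $\underline{\boldsymbol z},\bar{\boldsymbol z}>\boldsymbol 0$. Its components may be dependent and $\Sigma$ may be singular. For an affine function $y(\boldsymbol z)=y_0+\boldsymbol y'\boldsymbol z$, we write $\tilde y=y(\tilde{\boldsymbol z})$, and likewise for other affine functions. The bound of [4] is

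$$
\begin{aligned}
h(y_0,\boldsymbol y)=\min_{\boldsymbol s,\boldsymbol t,\boldsymbol u,\boldsymbol v\ge\boldsymbol 0}\ \frac12\Big(&-y_0+(\boldsymbol s+\boldsymbol u)'\bar{\boldsymbol z}+(\boldsymbol t+\boldsymbol v)'\underline{\boldsymbol z}\\
&+\sqrt{\big(-y_0+(\boldsymbol s-\boldsymbol u)'\bar{\boldsymbol z}+(\boldsymbol t-\boldsymbol v)'\underline{\boldsymbol z}\big)^2+\big\|\Sigma^{1/2}(-\boldsymbol y-\boldsymbol s+\boldsymbol t+\boldsymbol u-\boldsymbol v)\big\|_2^2}\ \Big).
\end{aligned}
\tag{1}
$$

Infinite endpoints are allowed, in which case the corresponding multipliers are fixed at zero and their terms are omitted. The minimum exists because the objective is continuous and tends to infinity with the multipliers.

**Theorem 1** *(Chen, Sim, Sun and Zhang [4, Theorem 3]) Under the assumptions above:*

**(a)** $\mathrm E(\tilde y^-)\le h(y_0,\boldsymbol y)$.

**(b)** $h(y_0,\boldsymbol y)\le\frac12\Big(-y_0+\sqrt{y_0^2+\|\Sigma^{1/2}\boldsymbol y\|_2^2}\Big)$.

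**(c)** *If $y(\boldsymbol z)\ge0$ on $\mathcal W$, then $\mathrm E(\tilde y^-)=h(y_0,\boldsymbol y)=0$. If $y(\boldsymbol z)\le0$ on $\mathcal W$, then $\mathrm E(\tilde y^-)=h(y_0,\boldsymbol y)=-y_0$.*

**Proof :** As the multipliers vary, the *slack functions*

$$
a(\boldsymbol z)=\boldsymbol s'(\bar{\boldsymbol z}-\boldsymbol z)+\boldsymbol t'(\underline{\boldsymbol z}+\boldsymbol z),\qquad
b(\boldsymbol z)=\boldsymbol u'(\bar{\boldsymbol z}-\boldsymbol z)+\boldsymbol v'(\underline{\boldsymbol z}+\boldsymbol z)
\tag{2}
$$

range over the same convex cone $\mathcal S$ of functions, all nonnegative on $\mathcal W$. The two terms under the root in (1) are the squared mean and the variance of $\tilde a-\tilde b-\tilde y$. Hence

$$
y_0+2h(y_0,\boldsymbol y)=\nu(\tilde y):=\min_{a,b\in\mathcal S}\Big\{\mathrm E(\tilde a)+\mathrm E(\tilde b)+\|\tilde y-\tilde a+\tilde b\|_{L^2}\Big\}.
\tag{3}
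$$

Since $y_0+2\mathrm E(\tilde y^-)=\mathrm E|\tilde y|$, comparing $\mathrm E(\tilde y^-)$ with $h$ amounts to comparing $\mathrm E|\tilde y|$ with $\nu(\tilde y)$.

(a) For all $a,b\in\mathcal S$, the triangle and Cauchy–Schwarz inequalities give

$$
\mathrm E|\tilde y|\le \mathrm E(\tilde a)+\mathrm E(\tilde b)+\mathrm E|\tilde y-\tilde a+\tilde b|\le \mathrm E(\tilde a)+\mathrm E(\tilde b)+\|\tilde y-\tilde a+\tilde b\|_{L^2}.
$$

(b) Set all multipliers in (1) to zero.

(c) Exchanging $a$ and $b$ shows that $\nu(-\tilde y)=\nu(\tilde y)$. So, to prove equality in (a), we may assume that $y(\boldsymbol z)\ge0$ on $\mathcal W$. Take $b=0$, $\boldsymbol s=\boldsymbol y^-$ and $\boldsymbol t=\boldsymbol y^+$. Only finite endpoints are involved, because $y(\cdot)$ is bounded below on $\mathcal W$. The function $a$ has gradient $\boldsymbol y$, and it vanishes at a point of $\mathcal W$ since it uses at most one endpoint of each coordinate. Thus $y-a$ is a nonnegative constant, and

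$$
\nu(\tilde y)\le\mathrm E(\tilde a)+\mathrm E(\tilde y-\tilde a)=\mathrm E|\tilde y|.
$$

Therefore $h(y_0,\boldsymbol y)=\mathrm E(\tilde y^-)$, which is $0$ in the first case and $-y_0$ in the second. ∎

**Remark** To obtain Theorem 1 by the method of [2], one first justifies three bounds on $\mathrm E(\tilde y^-)$:

$$
\Big(\min_{\boldsymbol z\in\mathcal W}y(\boldsymbol z)\Big)^-,\qquad
-y_0+\Big(\max_{\boldsymbol z\in\mathcal W}y(\boldsymbol z)\Big)^+,\qquad
\frac12\Big(-y_0+\sqrt{y_0^2+\boldsymbol y'\Sigma\boldsymbol y}\Big).
$$

One then shows that their infimal convolution is a valid bound that is no larger than any of them. Finally, one identifies the convolution with (1), by expressing the first two bounds through multipliers and eliminating the variables that split $y_0$. The proof above keeps a single use of subadditivity. It needs neither the three intermediate bounds nor the identification, because (3) is (1) term by term. Scarf's inequality comes out as the case $a=b=0$.

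## 3 Comparison of Decision Rules

Models (24) and (25) of [4] choose a first stage decision $\boldsymbol x$ and two vectors of affine rules, $\boldsymbol v(\cdot)$ and $\boldsymbol r(\cdot)$. Write $r_i(\boldsymbol z)=r_i^0+\boldsymbol r_i'\boldsymbol z$. The two models have the same first stage constraints, recourse equations and robust constraints on $\boldsymbol v(\cdot)$. Let $\mathcal F$ be the set these constraints define. The models differ only in how they treat the sign constraints, indexed by a set $I$:

$$
\begin{aligned}
Z_{LDR^*}&=\inf\Big\{\boldsymbol c'\boldsymbol x+\boldsymbol d'\boldsymbol v^0+\boldsymbol f'\boldsymbol r^0\ :\ (\boldsymbol x,\boldsymbol v,\boldsymbol r)\in\mathcal F,\ \ r_i(\boldsymbol z)\ge0\ \ \forall\boldsymbol z\in\mathcal W,\ i\in I\Big\},\\
Z_{DLDR^*}&=\inf\Big\{\boldsymbol c'\boldsymbol x+\boldsymbol d'\boldsymbol v^0+\boldsymbol f'\boldsymbol r^0+\bar{\boldsymbol f}'\boldsymbol g\ :\ (\boldsymbol x,\boldsymbol v,\boldsymbol r)\in\mathcal F,\ \ g_i\ge h(r_i^0,\boldsymbol r_i)\ \ \forall i\in I\Big\}.
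\end{aligned}
$$

Here $\boldsymbol v^0=\boldsymbol v(\boldsymbol 0)$, $\boldsymbol r^0=\boldsymbol r(\boldsymbol 0)$, and $\boldsymbol c,\boldsymbol d,\boldsymbol f$ are cost vectors. In [4], the assumption of semi-complete recourse serves to define the deflection costs $\bar{\boldsymbol f}$. Their values play no role in the comparison.

**Theorem 2** *([4, Theorem 4]) Under the assumptions of Section 2, $Z_{DLDR^*}\le Z_{LDR^*}$ for any set $\mathcal F$ and any real vector $\bar{\boldsymbol f}$.*

**Proof :** We argue as in [4]. If $(\boldsymbol x,\boldsymbol v,\boldsymbol r)$ is feasible in the first model, Theorem 1(c) gives $h(r_i^0,\boldsymbol r_i)=0$ for all $i\in I$. With $\boldsymbol g=\boldsymbol 0$, it is feasible in the second model at the same cost. ∎

## 4 On the Tightness of the Bound

Formula (3) also identifies a moment problem that $h$ solves exactly. It is known that convex moment problems with piecewise affine objectives reduce to distributions with few atoms (see Han et al. [7]). Here an extremal distribution can be obtained directly from $\nu$.

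**Proposition 1** *Under the assumptions of Section 2, $h(y_0,\boldsymbol y)$ is the maximum of $\mathrm E\big(y(\tilde{\boldsymbol\zeta})^-\big)$ over all random vectors $\tilde{\boldsymbol\zeta}$ with zero mean, support in $\mathcal W$ and covariance at most $\Sigma$ in the semidefinite order. Some maximizer takes at most two values.*

**Proof :** The right side of (1) is nondecreasing in $\Sigma$, so Theorem 1(a) shows that $h$ is an upper bound. It remains to find an admissible $\tilde{\boldsymbol\zeta}$ with at most two values and $\mathrm E|y(\tilde{\boldsymbol\zeta})|\ge\nu(\tilde y)$.

Let $\mathcal H$ be the span of $1,\tilde z_1,\dots,\tilde z_N$ in $L^2$. Since $\mathcal S$ is a convex cone, $\nu$ is a finite sublinear function on $\mathcal H$. A subgradient $\tilde\xi\in\mathcal H$ of $\nu$ at $\tilde y$ therefore satisfies

$$
\mathrm E(\tilde\xi\tilde y)=\nu(\tilde y),\qquad \mathrm E(\tilde\xi\tilde x)\le\nu(\tilde x)\quad\forall\tilde x\in\mathcal H.
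$$

From $\nu(\tilde\xi)\le\|\tilde\xi\|_{L^2}$ and $\nu(\pm\tilde a)\le\mathrm E(\tilde a)$, we obtain

$$
\mathrm E(\tilde\xi^2)\le1,\qquad \mathrm E\big((1\pm\tilde\xi)\tilde a\big)\ge0\quad\forall a\in\mathcal S.
\tag{4}
$$

Let $m=\mathrm E(\tilde\xi)\in[-1,1]$ and $\boldsymbol q=\mathrm E(\tilde\xi\tilde{\boldsymbol z})$. If $|m|=1$, then $\tilde\xi=m$ almost surely. Hence $\nu(\tilde y)\le|y_0|$, and $\tilde{\boldsymbol\zeta}=\boldsymbol 0$ suffices.

Otherwise, let $\tilde{\boldsymbol\zeta}$ take the values $\boldsymbol z_\pm=\pm\boldsymbol q/(1\pm m)$ with probabilities $(1\pm m)/2$. Its mean is zero and its covariance is $\boldsymbol q\boldsymbol q'/(1-m^2)$. This is at most $\Sigma$, because for every $\boldsymbol w\in\Re^N$,

$$
(\boldsymbol w'\boldsymbol q)^2=\mathrm{Cov}(\tilde\xi,\boldsymbol w'\tilde{\boldsymbol z})^2\le(1-m^2)\,\boldsymbol w'\Sigma\boldsymbol w.
$$

Every affine function $x$ satisfies $(1\pm m)\,x(\boldsymbol z_\pm)=\mathrm E\big((1\pm\tilde\xi)\tilde x\big)$. By (4), all slack functions are then nonnegative at $\boldsymbol z_\pm$, so $\boldsymbol z_\pm\in\mathcal W$. The same identity gives

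$$
\mathrm E|y(\tilde{\boldsymbol\zeta})|\ge\frac{1+m}2\,y(\boldsymbol z_+)-\frac{1-m}2\,y(\boldsymbol z_-)=\mathrm E(\tilde\xi\tilde y)=\nu(\tilde y).\qquad∎
$$

We make no claim of tightness when the covariance is required to equal $\Sigma$.

## 5 Conclusions

The bound of Chen, Sim, Sun and Zhang writes an affine function as a difference of two slack functions plus a remainder. It charges each slack function its mean and the remainder its $L^2$ norm. The bound is valid by the triangle inequality, and it is exact for a function of one sign because such a function is, up to sign, a slack function plus a nonnegative constant. When the covariance is known only through an upper limit, these simple estimates lose nothing.
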